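# The Price of an Oblivious Relay over Many Parallel Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that reaches its receiver through $n$ parallel Gaussian channels, followed by an oblivious relay with a finite-rate fronthaul. The relay knows the input distribution but not the codebook. The water-pouring SNRs are assumed bounded, with average bounded away from zero. With Gaussian signaling, the worst-case gap to the cut-set bound is linear in $n$. We prove that with the best joint input distribution it is $(1+o(1))\sqrt{V\log n}$, where $V=\Theta(n)$ is the channel dispersion. The converse covers all inputs, all stochastic quantizers and time-sharing. If the fronthaul exceeds the water-pouring capacity by $n^a$ nats, $1/2<a<1$, the gap is $(1+o(1))\sqrt{2(1-a)V\log n}$, and a deterministic entropy-coded quantizer attains it. We also treat a surplus linear in $n$. There, fixed-length quantizers still lose $\Theta(\sqrt{n\log n})$, while the loss of entropy-coded quantizers lies between the orders $\sqrt n$ and $\sqrt{n\log\log n}$.

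## I. Introduction

A relay that cannot decode spends part of its fronthaul on describing noise. This is the situation of an oblivious relay, which knows the distribution of the transmitted symbols but not the user's codebook [2], [3]. It maps the channel output $Y$ to a description $Z$ at a cost of $I(Y;Z)\le C$, and the user communicates at rate $I(X;Z)$. A relay that knew the codebook would achieve the cut-set bound $\min(C,I_\infty)$, where $I_\infty$ is the capacity of the radio channel. The difference is the price of obliviousness.

Homri, Peleg and Shamai [1] found the best rate with Gaussian signaling over a frequency-selective channel. They split the channel into parallel bands, applied the Gaussian information bottleneck [4], [5] in each, and optimized the allocation of power and bit-rate. They noted that the solution covers MIMO channels, and they also studied entropy-constrained quantizers. Gaussian solutions have since been found for other models [3], [6], [7]. Over $n$ real dimensions, Gaussian signaling comes within $n/2$ bits of the cut-set bound.

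Gaussian inputs are known to be suboptimal in general [2]. We ask how far the rates of [1] can be improved when the input may be any joint distribution on the $n$ sub-channels. An improvement is easy to describe: use a channel code of length $n$ as the constellation, and let the relay demodulate it. The user's code runs over many such symbols and stays unknown to the relay. The difficulty is the converse. The relay need not demodulate anything, so finite-blocklength converses for channel codes [8] do not apply. The refined asymptotics of oblivious relaying in [9], [10] concern a different limit, in which the channel is fixed and the user's code grows.

*Our Contribution:* We determine the worst-case price asymptotically, including its constant, for bounded SNRs with a nonvanishing average. We also find how it responds to a fronthaul surplus $\Delta=C-I_\infty$. Table I summarizes the results.

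**Table I. The loss $I_\infty-I(X;Z)$ with optimal inputs. Explicit entries hold up to a factor $1+o(1)$.**

| Surplus $\Delta$ | Optimal or entropy-constrained quantizer | Fixed-length quantizer |
|---|---|---|
| $0$ | $\sqrt{V\log n}$ | $\sqrt{V\log n}$ |
| $n^a$, $\frac12<a<1$ | $\sqrt{2(1-a)V\log n}$ | $\sqrt{V\log n}$ |
| $Kn$, $K>0$ fixed | $\Omega(\sqrt n)$ and $O(\sqrt{n\log\log n})$ | $\Theta(\sqrt{n\log n})$ |

The converse first shows that a relay near the cut-set bound must be able to estimate $X$ accurately. It then shows that this ability costs mutual information. The second step builds on the I-MMSE relation [11] and on the study of MMSE-constrained codes [12]. The closest earlier work is by Dytso *et al.* [13], who used a change of measure to bound the MMSE at a lower SNR and identified the scale $n^{-1/2}$ for its phase transition. To obtain the exact constant we use the tilted channel familiar from sphere-packing bounds [14].

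Section II gives the model and Section III the preliminaries. Sections IV and V state the results, and Section VI proves them. Section VII concludes. The Appendix constructs the constellations and quantizers.

*Notation:* Logarithms are natural, $|\cdot|$ is the Euclidean norm or the size of a set, and $u^\pm=\max(\pm u,0)$. Relative entropy is $D(\cdot\|\cdot)$, and $\operatorname{mmse}(X|Y)=E|X-E[X|Y]|^2$. Limits are taken as $n\to\infty$.

## II. System Model

One use of the channel is
$$
Y=X+N,\qquad X=(h_1U_1,\dots,h_nU_n),\qquad E|U|^2\le P,
$$
where $h_i>0$ and $N\sim\mathcal N(0,I_n)$ is independent of the input $U$. The coordinates may be the real dimensions of a multicarrier symbol or the eigenmodes of a MIMO matrix. The gains and $P$ may depend on $n$.

A *scheme* consists of a finite-valued time-sharing variable $T$ known to all terminals, an input law $P_{X|T}$ that meets the power constraint on average, and a quantizer $P_{Z|Y,T}$. The noise is independent of $(T,X)$. The rate of the scheme is $I(X;Z|T)$. All rates are in nats per $n$-dimensional symbol.

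## III. Preliminaries

### A. Quantization Alternatives

We use vector versions of three classes considered in [1].

1. *Mutual-information constrained (MI):* any quantizer with $I(Y;Z|T)\le C$.
2. *Entropy constrained (EC):* $Z$ is a discrete function of $(Y,T)$, and $H(Z|T)\le C$.
3. *Fixed length (FL):* $Z$ is a function of $(Y,T)$ taking at most $e^C$ values.

Let $R_*(C)$ be the supremum of the rate over all schemes in class $*$. The quantity $R_{\rm MI}(C)$ is the usual single-letter expression for the oblivious capacity [2], [3].

### B. Water-pouring

Let $s_i=(bh_i^2-1)^+$, where the level $b$ satisfies $\sum_i s_i/h_i^2=P$. Put $\alpha_i=s_i/(1+s_i)$. The capacity and the dispersion [8] of the radio channel are
$$
I_\infty=\frac12\sum_i\log(1+s_i),\qquad
V=\frac12\sum_i\Big(1-\frac1{(1+s_i)^2}\Big)=\sum_i\alpha_i\Big(1-\frac{\alpha_i}2\Big).
$$
Throughout, we assume that for two positive constants $\underline s,\bar s$,
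$$
\max_i s_i\le\bar s,\qquad \frac1n\sum_i s_i\ge\underline s. \tag{1}
$$
Then $I_\infty$ and $V$ are $\Theta(n)$. Implied constants may depend on $\underline s$ and $\bar s$.

We have $1+s_i\ge bh_i^2$, with equality when $s_i>0$. The power constraint therefore implies
$$
\sum_i\frac{EX_i^2}{1+s_i}\le\sum_i\alpha_i, \tag{2}
$$
and it is equivalent to (2) for inputs that vanish wherever $s_i=0$.

By the definitions and data processing,
$$
R_{\rm FL}(C)\le R_{\rm EC}(C)\le R_{\rm MI}(C)\le\min(C,I_\infty).
$$
For $\Delta\ge0$, define the optimal loss
$$
G_*(\Delta)=I_\infty-R_*(I_\infty+\Delta).
$$

### C. Gaussian Information Bottleneck

With a Gaussian input, a sub-channel with SNR $s$ and bit-rate $c$ carries
$$
\frac12\log\frac{1+s}{1+se^{-2c}}
$$
nats [1]. When $c$ equals the capacity of the sub-channel, the loss is $\frac12\log(1+\frac s{1+s})$. Optimizing the allocation does not change the order of the total loss. Section VI-E verifies that at $C=I_\infty$, every scheme whose input is Gaussian given $T$ loses $\Omega(n)$.

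## IV. Joint Signaling with the Optimal Quantizer

**Proposition 1.** *Under (1), for each of the classes MI, EC and FL,*
$$
\sup_{C\ge0}\big[\min(C,I_\infty)-R_*(C)\big]=(1+o(1))\sqrt{V\log n}.
$$
*The same asymptotic value is taken at $C=I_\infty$.*

Thus joint signaling reduces the worst-case price from order $n$ to order $\sqrt{n\log n}$, and no further. Demodulating a well-chosen constellation is optimal up to the factor $1+o(1)$.

The next result describes the value of additional fronthaul.

**Proposition 2.** *Assume (1), let $0\le\Delta=o(n)$, and put $\ell=\log\dfrac n{\Delta+\sqrt n}$. Then*
$$
(1-o(1))\sqrt{2V\ell}\le G_{\rm MI}(\Delta)\le G_{\rm EC}(\Delta)\le(1+o(1))\sqrt{2V(\ell+\log\log n)}.
$$
*In particular, if $\Delta=n^a$ with fixed $a\in(\frac12,1)$, both losses equal $(1+o(1))\sqrt{2(1-a)V\log n}$.*

Both propositions are proved in Section VI-D.

## V. Finite Output Entropy and Finite Output Alphabet

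### A. The Effect of Entropy Coding

The gain in Proposition 2 is unavailable to a fixed-length quantizer.

**Proposition 3.** *Assume (1).*

*(a) If $0\le\Delta=o(n)$, then $G_{\rm FL}(\Delta)=(1+o(1))\sqrt{V\log n}$.*

*(b) For each fixed $K>0$ there is $c=c(K,\underline s,\bar s)>0$ such that, for large $n$,*
$$
c\sqrt{n\log n}\le G_{\rm FL}(Kn)\le(1+o(1))\sqrt{V\log n},
$$
$$
c\sqrt n\le G_{\rm MI}(Kn)\le G_{\rm EC}(Kn)\le(1+o(1))\sqrt{2V\log\log n}.
$$

The proof is in Section VI-D. By (b), an entropy-coded relay with an arbitrarily small linear surplus eventually outperforms a fixed-length relay with an arbitrarily large one.

### B. Achievable Performance

The fixed-length relay demodulates. The entropy-coded relay demodulates when it can, and otherwise forwards a fine uniform quantization of $Y$. A failure then costs fronthaul but almost no information, so the constellation can be larger.

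**Proposition 4.** *Assume (1), and let $t/\sqrt n\to\infty$ and $t=o(n)$. There is a sequence*
$$
\varepsilon=\exp\big(-(1-o(1))t^2/(2V)\big)
$$
*for which the following holds for large $n$, uniformly over integers $1\le M\le e^{I_\infty-t}$. Some equiprobable $M$-point constellation meets the power constraint and admits:*

*(a) a deterministic quantizer with at most $M$ outputs and $I(X;Z)\ge\log M-O(1+\varepsilon n)$;*

*(b) a deterministic quantizer with $I(X;Z)\ge\log M-O(\sqrt n)$ and $H(Z)\le\log M+O(1+\varepsilon n\log n)$.*

See the Appendix for the proof. Part (a) is a standard use of Shannon's threshold decoding [15].

## VI. Further Derivations and Proofs

In this section, all mutual informations, entropies and posterior laws are also conditioned on $T$, which we omit from the notation.

### A. Sampling from the Posterior

Lemmas 1 and 2 hold for any $X$ with finite second moment, $Y=X+N$, and any Markov chain $X-Y-Z$ with $I(Y;Z)<\infty$. They use independent posterior samples, a standard device in the statistical physics of inference [16].

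**Lemma 1.**
$$
\operatorname{mmse}(X|Y)\le4\big[I(Y;Z)+I(X;Y)-2I(X;Z)\big].
$$

*Proof.* By the Markov property, the bracket equals $I(Y;Z|X)+I(X;Y|Z)$. Given $Y$, draw $X'$ from the posterior of $X$, independently of $(X,Z)$. Then
$$
\begin{aligned}
I(N;X,X')=I(Y;X'|X)&\le I(Y;Z|X)+I(Y;X'|X,Z)\\
&\le I(Y;Z|X)+I(X,Y;X'|Z)\\
&=I(Y;Z|X)+I(Y;X|Z).
\end{aligned}
$$
A law with mean $u$ has relative entropy at least $|u|^2/2$ from $\mathcal N(0,I_n)$. With $\hat Y=E[Y|X,X']$, this gives
$$
I(N;X,X')\ge\tfrac12E|\hat Y-X|^2.
$$
The joint law is symmetric in $X$ and $X'$, so
$$
2E|\hat Y-X|^2=E|\hat Y-X|^2+E|\hat Y-X'|^2\ge\tfrac12E|X-X'|^2=\operatorname{mmse}(X|Y).
$$
The three displays prove the claim. ∎

**Lemma 2.** *Let $B$ be a nonempty set of coordinates, let $\beta_i\ge\beta>0$ for $i\in B$, and put $A=\sum_{i\in B}E(E[X_i|Y]-\beta_iY_i)^2$. For every integer $k\ge1$,*
$$
I(Y;Z)+kI(X;Y|Z)\ge\frac{|B|}2\log\frac{\beta^2|B|}{A+n/k}.
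$$

*Proof.* Given $Y$, draw $k$ posterior samples independently of each other and of $Z$. Let $\bar X$ be their mean. The chain rule and conditional independence give
$$
I(Y;\bar X)\le I(Y;Z)+kI(X;Y|Z).
$$
Since $\operatorname{mmse}(X|Y)\le n$,
$$
\sum_{i\in B}E(Y_i-\bar X_i/\beta_i)^2\le(A+n/k)/\beta^2.
$$
Apply the Gaussian maximum-entropy bound to $h(Y_B|\bar X)$, and use $h(Y_B)\ge h(N_B)$. ∎

### B. A Slightly Worse Channel

Let $W(y|x)$ be the channel density and $q$ the density of $\prod_i\mathcal N(0,1+s_i)$. Put $\iota(x,y)=\log[W(y|x)/q(y)]$. For $0\le\theta\le\frac12$, define
$$
W_\theta(y|x)=W(y|x)^{1-\theta}q(y)^\theta e^{-\varphi_x(\theta)}.
$$
A Gaussian integral gives the normalization
$$
\varphi_x(\theta)=-\theta I_\infty-\frac12\sum_i\Big[\log(1-\theta\alpha_i)+\frac{\theta(1-\theta)x_i^2}{(1+s_i)(1-\theta\alpha_i)}\Big].
$$
Under $W_\theta(\cdot|x)$, the variable $\iota$ has mean $-\varphi_x'(\theta)$ and variance $\varphi_x''(\theta)$. At $\theta=0$ these are
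$$
\mu(x)=I_\infty+\frac12\sum_i\frac{x_i^2-s_i}{1+s_i},\qquad
v(x)=V+\sum_i\frac{x_i^2-s_i}{(1+s_i)^2}. \tag{3}
$$
On $[0,\frac12]$, both $\varphi_x''$ and $\varphi_x'''$ are $O(n+|x|^2)$. By (2),
$$
E\iota(X,Y)=E\mu(X)\le I_\infty. \tag{4}
$$

A subscript $\theta$ means that $W_\theta$ replaces $W$, while the input law and the quantizer stay the same. Under $W_\theta$, the rescaled output $Y_i'=\sqrt{1-\theta\alpha_i}\,Y_i$ satisfies
$$
Y_i'=\sqrt{\gamma_i}X_i+N_i',\qquad
\gamma_i=\frac{(1-\theta)^2}{1-\theta\alpha_i}=1-\theta(2-\alpha_i)+O(\theta^2), \tag{5}
$$
with standard Gaussian noise and $\frac14\le\gamma_i\le1$. This channel is degraded from $W$, so $I_\theta(X;Y)\le I_\infty$. Lemmas 1 and 2 apply to it with input $(\sqrt{\gamma_i}X_i)_i$.

Define the norm $\|x\|^2=\sum_i(1-\alpha_i/2)x_i^2$, which satisfies $|x|^2/2\le\|x\|^2\le|x|^2$. Put
$$
m_\theta=E_\theta[X|Y],\qquad
\mathcal E_\theta=E_\theta\|X-m_\theta\|^2,\qquad
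A_\theta=\sum_iE_\theta(m_{\theta,i}-\alpha_iY_i')^2 .
$$

*In Lemmas 3–6 we fix a sequence of schemes whose loss $g=I_\infty-I(X;Z)$ is $o(n)$, and a sequence $\theta\to0$, possibly identically zero.*

**Lemma 3.** *Uniformly over $|a_i|\le1$, we have $E\big|\sum_ia_i(X_i^2-s_i)\big|=o(n)$.*

*Proof.* The mean $E\iota$ equals $I(X;Y)$ plus the average of $D(P_{Y|T}\|q)$. By (4) and convexity, $D(P_Y\|q)\le g$.

Let $F=\sum_ia_i(Y_i^2-1-s_i)$. Under $q$, this is a sum of independent centered chi-square variables with bounded weights. Hence $\log E_qe^{\lambda|F|}\le\log2+O(\lambda^2n)$ for small $\lambda>0$. The Donsker–Varadhan inequality $E_Pf\le D(P\|Q)+\log E_Qe^f$ gives
$$
E|F|\le(g+\log2)/\lambda+O(\lambda n).
$$
Since $\lambda$ can be arbitrarily small, $E|F|=o(n)$. Finally, $E[F|X]=\sum_ia_i(X_i^2-s_i)$, and Jensen's inequality applies. ∎

In particular, $E|X|^2=O(n)$, and both $E|\mu(X)-I_\infty|$ and $E|v(X)-V|$ are $o(n)$.

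Let $L=\log(W_\theta/W)=-\theta\iota-\varphi_X(\theta)$. Given $X=x$, its mean under $W_\theta$ is $\theta^2v(x)/2+O(\theta^3(n+|x|^2))$, and its variance is $O(\theta^2(n+|x|^2))$. Similarly, $\iota$ has mean $\mu(x)+O(\theta(n+|x|^2))$ and variance $O(n+|x|^2)$. Averaging over $X$ yields
$$
E_\theta L=O(\theta^2n),\qquad E_\theta|\iota-I_\infty|=o(n), \tag{6}
$$
$$
E_\theta\big|L-\theta^2V/2\big|\le O(\theta\sqrt n)+\theta^2\,o(n). \tag{7}
$$

**Lemma 4.** *We have*
$$
g\ge\theta\big(V-\mathcal E_\theta-o(n)\big),\qquad V-\mathcal E_\theta\ge\tfrac12A_\theta-o(n).
$$

*Proof.* Alongside $Y'$ in (5), let $Y_i''=\sqrt{1-\gamma_i}X_i+N_i''$, with independent standard noise. The combination $\sqrt{\gamma_i}Y_i'+\sqrt{1-\gamma_i}Y_i''$ reproduces the true channel. Therefore
$$
I_\infty-g\le I(X;Y)\le I(X;Y')+I(X;Y''|Y').
$$
The first term is at most $E\,D(W_\theta(\cdot|X)\|q)$, and
$$
D(W_\theta(\cdot|x)\|q)=(\theta-1)\varphi_x'(\theta)-\varphi_x(\theta)
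=\mu(x)-\theta v(x)+O(\theta^2(n+|x|^2)).
$$
By (4) and Lemma 3, $I(X;Y')\le I_\infty-\theta(V-o(n))$.

For the second term, use the Gaussian capacity bound, $\log(1+u)\le u$, and (5):
$$
I(X;Y''|Y')\le\frac12\sum_i(1-\gamma_i)E\operatorname{Var}(X_i|Y')
=\theta\mathcal E_\theta+O(\theta^2n).
$$
This proves the first inequality.

The linear estimator $(\alpha_iY_i')_i$ has weighted error
$$
\sum_i(1-\alpha_i/2)\big[(1-\alpha_i\sqrt{\gamma_i})^2EX_i^2+\alpha_i^2\big]=V+o(n).
$$
Here we used Lemma 3 and $(1-\alpha_i)^2s_i+\alpha_i^2=\alpha_i$. By orthogonality, this error is at least $\mathcal E_\theta+A_\theta/2$. ∎

**Lemma 5.** *Fix $K>0$. If $I_\theta(Y;Z)\le I_\infty+Kn$ and $I_\theta(X;Z)\ge I_\infty-o(n)$, then $V-\mathcal E_\theta\ge c_1n$ for large $n$, where $c_1=c_1(K,\underline s,\bar s)>0$.*

*Proof.* Let $B=\{i:s_i\ge\underline s/2\}$. By (1), $|B|\ge n\underline s/(2\bar s)$. Apply Lemma 2 to the channel (5) with $\beta_i=\sqrt{\gamma_i}\alpha_i$. These coefficients are bounded away from zero on $B$, and $A\le A_\theta$.

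The hypothesis gives $I_\theta(X;Y|Z)=o(n)$. For each fixed $k$, the left side of Lemma 2 is thus eventually at most $I_\infty+(K+1)n$. Hence $A_\theta+n/k\ge c_0n$, where $c_0>0$ depends only on $K,\underline s,\bar s$. Take $k\ge2/c_0$ and use Lemma 4. ∎

### C. Transferring Performance to the Worse Channel

**Lemma 6.** *We have*
$$
\mathcal E_\theta\le\mathcal E_0+O(\theta n^{3/2})+o(n). \tag{8}
$$
*If $\tau$ is a sequence with $\Pr_\theta(L>\tau)\to0$, then*
$$
\mathcal E_\theta\le e^\tau\mathcal E_0+o(n). \tag{9}
$$
*If, in addition, $Z$ takes finitely many values, then*
$$
I_\theta(X;Z)\ge I_\infty-e^\tau(g+1)-o(n). \tag{10}
$$

*Proof.* Let $r^2=\sum_i(1-\alpha_i/2)s_i=O(n)$, and let $\Pi$ be the projection, in the norm $\|\cdot\|$, onto the ball of radius $r$. By Lemma 3,
$$
E\|X-\Pi X\|^2\le E\big|\|X\|^2-r^2\big|=o(n).
$$
Regard $m_0$ as a function of the channel output, and use $\Pi m_0(Y)$ as an estimator under $W_\theta$. Projection is a contraction, so
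$$
f:=\|\Pi X-\Pi m_0(Y)\|^2\le\min\big(\|X-m_0(Y)\|^2,\,4r^2\big).
$$
The triangle inequality in $L^2$ gives $\mathcal E_\theta\le E_\theta f+o(n)$. Pinsker's inequality gives $E_\theta f\le Ef+4r^2\sqrt{E_\theta L/2}$, which with (6) proves (8). Splitting on $\{L\le\tau\}$ gives
$$
E_\theta f\le e^\tau Ef+4r^2\Pr\nolimits_\theta(L>\tau),
$$
which proves (9).

For (10), let $\zeta=\log[P(Z|X)/P(Z)]$, with both probabilities computed for the true channel. Put $\Lambda=\iota-\zeta$. By (4), $E\Lambda\le g$. Weighting the true law by $e^{-\iota}$ replaces $W$ by $q$, which makes $Z$ independent of $X$ given $T$. Since $e^\zeta$ averages to one over $X$ for each value of $(Z,T)$, we get $Ee^{-\Lambda}=1$. Hence
$$
E\Lambda^+=E\Lambda+E\Lambda^-\le g+1.
$$

Next, $Ee^{\zeta^-}\le1+Ee^{-\zeta}\le2$. By Donsker–Varadhan and (6),
$$
E_\theta\zeta^-\le E_\theta L+\log2=o(n).
$$
On $\{L>\tau\}$, use the bound $\Lambda\le I_\infty+|\iota-I_\infty|+\zeta^-$. With (6), this gives
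$$
E_\theta\Lambda\le e^\tau(g+1)+o(n).
$$

Finally, $I_\theta(X;Z)\ge E_\theta\zeta$, because the difference is the average relative entropy between the tilted and true posteriors of $X$ given $Z$. Since $E_\theta\zeta=E_\theta\iota-E_\theta\Lambda$, (10) follows from (6). ∎

### D. Proofs of Propositions 1–3

Fix $\delta\in(0,1)$. In the statements with explicit constants, we let $\delta\to0$ after $n\to\infty$.

*1) Upper bounds for FL.* Apply Proposition 4(a) with
$$
t=(1+\delta)\sqrt{V\log n},\qquad M=\lfloor e^{\min(C,\,I_\infty-t)}\rfloor.
$$
Then $\varepsilon n=o(\sqrt n)$. Uniformly in $C$,
$$
R_{\rm FL}(C)\ge\min(C,I_\infty)-t-o(\sqrt n).
$$
This proves the upper bound in Proposition 1 for all three classes, and the FL upper bounds in Proposition 3.

*2) Upper bounds for EC.* Let $0\le\Delta=O(n)$ and
$$
\ell'=\log\frac{n\log n}{\Delta+\sqrt n}\to\infty.
$$
Apply Proposition 4(b) with $t=(1+\delta)\sqrt{2V\ell'}$ and $M=\lfloor e^{I_\infty-t}\rfloor$. Then $\varepsilon=o(e^{-\ell'})$, so for large $n$,
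$$
H(Z)\le I_\infty-t+o(\Delta+\sqrt n)\le I_\infty+\Delta.
$$
The loss is at most $t+O(\sqrt n)=(1+o(1))t$. This proves the remaining upper bounds.

For the lower bounds, take schemes within one nat of the optimum in the class concerned. By step 1, their loss satisfies $g=O(\sqrt{n\log n})$, so Lemmas 3–6 apply.

*3) Lower bound for MI with $\Delta=o(n)$.* Lemma 1 gives
$$
\mathcal E_0\le\operatorname{mmse}(X|Y)\le4(\Delta+2g).
$$
Choose
$$
\theta=(1-\delta)\sqrt{2\ell/V},\qquad \tau=(1-\delta)\ell.
$$
Here $\ell\to\infty$ and $\ell\le\frac12\log n$, so $\theta\to0$ and $\theta^2n\to\infty$. Since $\theta^2V/2=(1-\delta)\tau$, (7) gives $\Pr_\theta(L>\tau)\to0$. Moreover,
$$
e^\tau\Delta\le ne^{-\delta\ell}=o(n),\qquad
e^\tau g\le n^{(1-\delta)/2}g=o(n).
$$
Thus $\mathcal E_\theta=o(n)$ by (9). Lemma 4 now yields
$$
g\ge(1-o(1))\theta V=(1-\delta-o(1))\sqrt{2V\ell}.
$$
This completes Proposition 2. The case $\Delta=0$ completes Proposition 1.

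*4) Lower bounds for FL.* Choose
$$
\theta=(1-\delta)\sqrt{(\log n)/V},\qquad \tau=\tfrac12(1-\delta)\log n.
$$
As in step 3, $\Pr_\theta(L>\tau)\to0$ and $e^\tau(g+1)=o(n)$. By (10), $I_\theta(X;Z)\ge I_\infty-o(n)$. The size of the output alphabet does not depend on the channel, so also $I_\theta(Y;Z)\le I_\infty+\Delta$.

If $\Delta=o(n)$, Lemma 1 applied to (5) gives $\mathcal E_\theta=o(n)$, because $\gamma_i\ge\frac14$. Lemma 4 then gives $g\ge(1-\delta-o(1))\sqrt{V\log n}$.

If $\Delta=Kn$, take $\delta=\frac12$. Lemmas 4 and 5 give $g\ge\theta(c_1-o(1))n=\Omega(\sqrt{n\log n})$.

*5) Lower bound for MI with $\Delta=Kn$.* Lemma 5 with $\theta=0$ gives $V-\mathcal E_0\ge c_1n$. Now take $\theta=\eta/\sqrt n$, with a constant $\eta>0$ so small that (8) gives $V-\mathcal E_\theta\ge c_1n/2$ for large $n$. By Lemma 4,
$$
g\ge(\eta c_1/2-o(1))\sqrt n.
$$
This completes Proposition 3. ∎

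### E. The Loss of Gaussian Signaling

Suppose that $C=I_\infty$, that $X$ is Gaussian given $T$, and that $g=o(n)$ along a subsequence. Lemma 1 gives $\operatorname{mmse}(X|Y)\le8g$, and Lemma 3 gives $E|X|^2=O(n)$. Let $\lambda_j$ be the eigenvalues of $\operatorname{Cov}(X|T)$. By $\log(1+\lambda)\le\lambda/\sqrt{1+\lambda}$ and Cauchy–Schwarz,
$$
2I(X;Y)=E\sum_j\log(1+\lambda_j)\le\sqrt{E|X|^2\,\operatorname{mmse}(X|Y)}=o(n).
$$
This contradicts $I(X;Y)\ge I_\infty-g=\Omega(n)$. Hence Gaussian signaling loses $\Omega(n)$.

## VII. Conclusions and Future Directions

Under (1), the smallest worst-case price of obliviousness over $n$ parallel Gaussian channels is $(1+o(1))\sqrt{V\log n}$. This is the limit to which the linear gap of Gaussian water-pouring can be reduced. Deterministic entropy-coded quantizers match the best stochastic ones, to leading order in the loss, at zero surplus and at surplus $n^a$ with $\frac12<a<1$. At linear surplus, entropy coding improves the order of the loss relative to fixed-length quantization.

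One case is not settled. At linear surplus, our bounds on $G_{\rm MI}$ and $G_{\rm EC}$ differ by a factor of order $\sqrt{\log\log n}$. Also, our constellations are random and exponentially large. It would be useful to know how much of the gain survives when the relay must demodulate efficiently.

## VIII. Appendix: Proof of Proposition 4

### A. The Constellation

Draw $x$ from $\prod_i\mathcal N(0,s_i)$. By (1), (3) and Lyapunov's central limit theorem, $\mu(x)$ is asymptotically normal, with mean $I_\infty$ and variance $\Theta(n)$. Also, $v(x)$ has mean $V$ and variance $O(n)$. For a large constant $\kappa$, the event
$$
I_\infty-\kappa\sqrt n\le\mu(x)\le I_\infty,\qquad v(x)\le V+\kappa\sqrt n \tag{11}
$$
therefore has probability at least $1/4$ for large $n$. On this event, $x$ meets the power constraint by (2), and $|x|^2=O(n)$ by (3).

Draw $x_1,\dots,x_M$ independently from the law conditioned on (11). The output density of this law is at most $4q$, so
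$$
Ee^{\iota(x_j,y)}\le4\quad\text{for every }y. \tag{12}
$$
Send $X=x_J$ with $J$ uniform. Say that $j$ *passes* if
$$
\iota(x_j,Y)>\Gamma:=I_\infty-t+2\log n.
$$
We bound three quantities, averaged over the constellation.

1. By (12) and Markov's inequality, some wrong index passes with probability at most $4Me^{-\Gamma}\le4/n^2$.

2. Given $X=x$, the true index fails with probability at most $e^{\theta\Gamma+\varphi_x(\theta)}$. By (11), the exponent is at most
$$
-\theta\big(t-O(\sqrt n)\big)+\tfrac12\theta^2\big(V+O(\sqrt n)\big)+O(\theta^3n).
$$
At $\theta=t/V$ this is $-(1-o(1))t^2/(2V)$, which defines $\varepsilon$.

3. By Jensen's inequality and (12),
$$
H(J|Y)=E\log\sum_je^{\iota(x_j,Y)-\iota(x_J,Y)}
\le E\log\big(1+4Me^{-\iota(X,Y)}\big).
$$
This is at most $\log5+E|\iota(X,Y)-I_\infty|$, which is $O(\sqrt n)$ by (11).

By Markov's inequality, some constellation satisfies all three bounds after each is multiplied by four. Fix such a constellation.

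### B. The Quantizers

For (a), output the first passing index, or the index $1$ if none passes. The error probability is at most $4\varepsilon+16/n^2$. Since $\log M=O(n)$ and $I(X;Z)=I(J;Z)$, Fano's inequality proves (a).

For (b), make one change. If no index passes and $\max_i|Y_i|\le n$, output the point $\tilde Y$ obtained by rounding $Y$ to the grid $n^{-1}\mathbb Z^n$. This branch has probability at most $4\varepsilon$ and at most $(2n^2+1)^n$ outputs. Hence
$$
H(Z)\le\log2+\log M+4\varepsilon n\log(2n^2+1).
$$

It remains to bound $H(J|Z)$. The posterior $P(j|y)$ is proportional to $\exp(\langle x_j,y\rangle-|x_j|^2/2)$. Since $|x_j|=O(\sqrt n)$ and $|Y-\tilde Y|\le n^{-1/2}$, replacing $y=Y$ by $y=\tilde Y$ changes every log-posterior by $O(1)$. Define
$$
\pi(j|z)=
\begin{cases}
P(j|y=z),&z\text{ a grid point},\\[2pt]
\frac12\mathbf 1\{j=z\}+\frac1{2M},&z\text{ an index}.
\end{cases}
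$$
The output is a wrong index only if a wrong index passes or $\max_i|Y_i|>n$. This has probability at most $16/n^2+E|Y|^2/n^2=O(1/n)$. Therefore
$$
H(J|Z)\le E[-\log\pi(J|Z)]\le H(J|Y)+O(1)+O(1/n)\log M=O(\sqrt n),
$$
which proves (b). ∎
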